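\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}

\title{Geometric Approximation of Stable Analytic Systems\\ with the Exponentially Weighted Signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the depth at which the exponentially weighted signature (EWS) can follow a dynamical system for all time is governed by the arithmetic of its generator. We consider paths of any length whose increments are bounded by those of the clock, and a fixed stable generator whose pure exponential modes together read every channel. If three modes read only the clock and have rationally independent rates, then linear readouts at depth $N$ approximate every exponentially stable analytic controlled differential equation with error $O(e^{-cN})$. The bound is uniform in time and needs no small-signal condition. No stable generator does better than geometric. Two independent rates, or a Jordan block on the clock, give $O(e^{-cN/\log^5N})$. When the clock decays only through pure exponentials with commensurate rates, as in the fading memory signature with one time channel, the error on a two-dimensional bilinear system is at least a power of $1/N$. On contracting systems with fixed analytic bounds and arbitrary dimension, three rates reach accuracy $\varepsilon$ with $\mathrm{poly}(1/\varepsilon)$ coordinates. This is optimal, up to the exponent, among all feature maps with a linear readout.
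\end{abstract}

\section{Introduction}

The signature is useful for more than the density of its linear functionals. On a bounded interval, the solution of a linear controlled differential equation (CDE) is a rapidly convergent series in it, so a modest depth describes the effect of a path on a system \citep{lyons2007}. This argument does not survive on long streams, because the series is a Taylor expansion in the length of the path.

Signatures with fading memory were designed for such streams. The exponentially fading memory signature (EFM) of \citet{efm} damps each channel at its own rate. The exponentially weighted signature (EWS) of \citet{ews} allows any matrix generator, a lift and a clock, and is a state-space model at depth one. Both keep the shuffle and Chen identities, and both are universal by the Stone--Weierstrass theorem. This leaves two questions. Does a fading signature describe stable systems efficiently, with an error that does not grow in time? And does a general generator still matter once the depth is free to grow?

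There is a reason to doubt the first. The shuffle identity forces level $n$ to fade about $n$ times as fast as level one, whereas a stable system typically forgets its responses of all orders at one rate. A readout must therefore undo the weights that make the features fade, and its only tool is to integrate against the clock channel. We show that this can be done at a bounded cost per integral when the clock is lifted to three rationally independent rates, and that it is exponentially more costly when the rates are commensurate.

\paragraph{Contributions} Throughout, the generator is stable and the clock dominates the path. The upper bounds also require the lift to resolve the channels (Definition~\ref{def:letters}).
\begin{enumerate}[leftmargin=1.5em]\setlength\itemsep{0pt}
\item One fixed EWS with three independent clock rates, for instance of width $d+3$ on $d$ data channels, approximates every stable analytic system at a geometric rate in the depth, uniformly in time. No stable generator has a faster order of convergence (Theorem~\ref{thm:main}(i),(iv)).
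\item A single rotation or Jordan block on the clock gives this rate up to logarithms, while commensurate rates give at best a polynomial one (Theorem~\ref{thm:main}(ii),(iii)). When the clock has its own block of the generator, there is no other case (Corollary~\ref{cor:dich}).
\item On contracting systems with fixed analytic bounds, three rates give an error that is a negative power of the state size, whatever the dimension of the system. No feature map with a linear readout beats a power, and the EFM with one time channel gives at best a power of the logarithm (Theorem~\ref{thm:size}).
\end{enumerate}

\paragraph{Related work} Uniform approximation of fading memory operators on an infinite horizon goes back to \citet{boyd}, whose theorem gives no rate. \citet{efm} prove universality of the EFM on this horizon. They also approximate an Ornstein--Uhlenbeck process by an EFM of a different rate, and point out that channels can be duplicated with different rates. Our results show that duplicating \emph{time} changes the order of convergence. On a fixed horizon, \citet{horvath} obtain $L^2$ rates for the signature, which are exponential for integrals of analytic functions of a diffusion. \citet{rates} study truncation and discretisation rates for signature expansions, and \citet{concise} trade depth against the number of intervals for linear CDEs. In discrete time, \citet{cuchiero} bound the error of signature reservoirs through convergent Volterra series, and \citet{gonon} give mean-square bounds for random reservoirs. The Volterra signature \citep{volterra} weights the gaps between integration times, and in return gives up the shuffle identity. We are not aware of an earlier geometric, time-uniform rate for a fixed group-like signature.

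The proofs use several classical ideas: expansions over rooted trees \citep{butcher}, resummation through a conformal map as in \citet{barvinok}, and the M\"untz--Sz\'asz distance formula \citep{borwein}. The main new step is the dyadic construction of Proposition~\ref{prop:undo}.

\paragraph{Background} Let $X=(X^0,\dots,X^d)$, $d\geq1$, be a path whose channel $X^0=\theta$ is the clock. We assume that the clock dominates the path, meaning $|X^i_t-X^i_s|\leq\theta_t-\theta_s$ for $s\leq t$. After rescaling, this covers bounded inputs with the time clock, and it covers every path of bounded variation with the variation clock. Parametrise $X$ by its clock, and let $x(r)$ be its velocity $r$ units before the present, with $x=0$ before the path starts. These \emph{histories} lie in
\[
\cX=\big\{x\in L^\infty((0,\infty);\R^{d+1}):\ x^0=\mathbf 1_{(0,t)}\text{ for some }t\in[0,\infty],\ |x^i|\leq x^0\big\}.
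\]
In the weak-$*$ topology, $\cX$ is compact and metrisable, and the finite histories ($t<\infty$) are dense. We write $\sigma_rx=x(r+\cdot)$, and $\|\cdot\|$ for the supremum over $\cX$.

A generator $A\in\R^{m\times m}$ is \emph{stable} if its eigenvalues have positive real part. With a lift $B\in\R^{m\times(d+1)}$, level $n$ of the EWS of \citet{ews} is
\[
S^{(n)}(x)=\int_{\Delta_n}e^{-r_1A}Bx(r_1)\otimes\dots\otimes e^{-r_nA}Bx(r_n)\,dr,\qquad \Delta_n=\{r_1>\dots>r_n>0\},
\]
which is continuous on $\cX$. The EFM is the case of diagonal $A$ and $B=I$. Let $\cR_N$ be the space of linear readouts of levels $0,\dots,N$, and put
\[
E_N(F)=\inf_{P\in\cR_N}\|F-P\|.
\]
This is the error of one readout over all paths and all times. Complex coefficients are allowed, which changes nothing for real $F$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the depth or the history.

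\section{Rates of Convergence}

\begin{definition}[Letters and clock rates]\label{def:letters}
A \emph{letter} of $(A,B)$ is a function $r\mapsto\ell^\top e^{-rA}B$ with $\ell\in\C^m$. The pair \emph{resolves the channels} if $\C^{d+1}$ is spanned by vectors $\xi$ for which some $e^{-\nu r}\xi^\top$ is a letter. A number $\lambda$ is a \emph{clock rate} if $e^{-\lambda r}e_0^\top$ is a letter, and it is \emph{repeated} if $re^{-\lambda r}e_0^\top$ is a letter as well.
\end{definition}

The channels are resolved whenever $A$ is diagonalisable over $\C$ and $B$ is injective. A clock rate belongs to a mode that reads only the clock. \citet{ews} use modes of the same kind in their uniqueness result.

\begin{definition}[Stable analytic system]\label{def:system}
Let $f_0,\dots,f_d$ be vector fields and $g$ a function, all real-analytic near a compact convex set $\Omega\subset\R^q$. The system
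\[
dh=\sum_{i=0}^df_i(h)\,dX^i,\qquad h_0=0,
\]
is \emph{stable} if the following hold.
\begin{enumerate}[leftmargin=2.6em,label=\textup{(S\arabic*)}]\setlength\itemsep{0pt}
\item Its solutions stay in $\Omega$, and the present state $h(x)$ extends continuously from finite histories to $\cX$.
\item There are $C_0,\gamma>0$ such that, along every solution, the linearised flow over clock time $r$ has norm at most $C_0e^{-\gamma r}$.
\end{enumerate}
Its \emph{output} is $F(x)=g(h(x))$. The system is \emph{contracting} if $0\in\Omega$, the set $\Omega$ is forward invariant, and in some norm $Df_0(h)+\sum_{i\geq1}x^iDf_i(h)$ has logarithmic norm at most $-\gamma$ for all $h\in\Omega$ and $|x^i|\leq1$.
\end{definition}

Conditions (S1) and (S2) are fading memory and uniform exponential stability, and neither restricts the size of the non-linearity. Contracting systems are stable. Indeed, (S2) is immediate, and $h(x)$ is the uniform limit as $R\to\infty$ of the continuous maps $h(x\mathbf 1_{(0,R)})$. Examples of stable systems are all uniformly exponentially stable affine CDEs, and the networks $\dot h=-h+\tanh(Wh)+Vx$ with $\|W\|_\infty<1$.

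\begin{theorem}[Rates -- Appendices~\ref{app:upper} and~\ref{app:lower}]\label{thm:main}
Let $A$ be stable.
\begin{enumerate}[leftmargin=2em,label=\textup{(\roman*)}]
\item Suppose that $(A,B)$ resolves the channels and has three clock rates that are linearly independent over $\mathbb Q$. Then for the output $F$ of every stable analytic system there are $c,C$ with
\[
E_N(F)\leq Ce^{-cN}\qquad\text{for all }N.
\]
\item Suppose that $(A,B)$ resolves the channels and has two independent clock rates, or a repeated one. Then every such output satisfies $E_N(F)\leq C\exp(-cN/\log^5N)$ for $N\geq2$.
\item Suppose that $e^{-rA}Be_0=\sum_{j=1}^{j_0}v_je^{-j\lambda r}$ for some $\lambda>0$ and vectors $v_j$. Then the output $h_2$ of the contracting system
\begin{equation}\label{eq:two}
\dot h_1=-2h_1+x^1,\qquad\dot h_2=-2h_2+x^1h_1
\end{equation}
satisfies $E_N\geq cN^{-C}$ for $N\geq2$.
\item For every $B$, the output $h$ of the contracting system $\dot h=1-2h+x^1h$ satisfies $E_N\geq(2-\sqrt3)^{N+1}/\sqrt3$.
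\end{enumerate}
\end{theorem}

Part (i) holds, for example, for $A=\mathrm{diag}(1,\sqrt2,\sqrt3,1,\dots,1)$ of size $d+3$, with the clock copied into the first three coordinates and the data into the others. The generator is fixed once and need not match the time scales of the target. No Diophantine condition on the rates is needed.

Part (iii) applies to every EFM with one time channel. Its constants depend only on $m$, $j_0$ and a compact subinterval of $(0,\infty)$ containing $\lambda$ and the real parts of the eigenvalues. Retraining the rates within such a range therefore does not help. Table~\ref{tab:rates} summarises the three regimes.

\begin{table}[ht]
\centering\small
\caption{\small Time-uniform error at depth $N$ for a stable pair that resolves the channels.}
\label{tab:rates}
\begin{tabular}{@{}llll@{}}
\toprule
Clock modes & Example & Error & Target\\
\midrule
Commensurate, not repeated & EFM, one time channel & $\geq cN^{-C}$ & system (\ref{eq:two})\\
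Two independent, or repeated & rotation or Jordan block & $\leq Ce^{-cN/\log^5N}$ & any stable analytic system\\
Three independent & $\mathrm{diag}(1,\sqrt2,\sqrt3)$ & $\leq Ce^{-cN}$ & any stable analytic system\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Dichotomy -- Appendix~\ref{app:upper}]\label{cor:dich}
Let $A=A_0\oplus A_1$ be stable, and let $B$ lift the clock into the first block and the data into the second. If the pair resolves the channels, then it satisfies the hypothesis of Theorem~\ref{thm:main}(ii) or that of (iii). If the blocks have sizes at least $3$ and $d$ respectively, then almost every such pair satisfies the hypothesis of (i).
\end{corollary}

\subsection{State size}

Depth $N$ uses $K=\sum_{n\leq N}m^n$ coordinates, so a geometric rate in $N$ is a polynomial rate in $K$. To compare this with other feature maps we need a class on which the constants are uniform.

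Fix $G\geq6$ and $\eta,\gamma\in(0,1]$. Let $\cS$ consist of the outputs of all contracting systems of rate $\gamma$, of any dimension, such that $\Omega$ lies in the ball of radius $G$, and $f_i$ and $g$ are holomorphic and bounded by $G$ on the complex $\eta$-neighbourhood of $\Omega$. All of these are measured in the contracting norm, extended to $\C^q$ so that conjugation is an isometry. For any map $\Phi\colon\cX\to\R^K$ put
\[
\mathrm{err}(\Phi)=\sup_{F\in\cS}\inf_{\ell\in\R^K}\|F-\ell^\top\Phi\|.
\]

\begin{theorem}[State size -- Appendices~\ref{app:upper} and~\ref{app:lower}]\label{thm:size}
Let $K\geq2$.
\begin{enumerate}[leftmargin=2em,label=\textup{(\roman*)}]\setlength\itemsep{0pt}
\item A truncated EWS as in Theorem~\ref{thm:main}(i), with $K$ coordinates, has $\mathrm{err}\leq CK^{-c}$.
\item Every map $\Phi\colon\cX\to\R^K$ has $\mathrm{err}(\Phi)\geq cK^{-C}$.
\item A truncated EWS as in Theorem~\ref{thm:main}(iii), with $m\geq2$ and $K$ coordinates, has $\mathrm{err}\geq c(\log K)^{-C}$.
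\end{enumerate}
\end{theorem}

Two extra copies of the time channel thus reduce the state needed for accuracy $\varepsilon$ on $\cS$ from at least $\exp(c\varepsilon^{-c})$ to a polynomial in $1/\varepsilon$.

\section{Expanding a System in the EWS}

The upper bounds are proved in two steps. The first does not involve the EWS. For $\mu>0$ define operators on $C(\cX)$ by
\[
(\cI_iu)(x)=\int_0^\infty\mu e^{-\mu r}x^i(r)\,u(\sigma_rx)\,dr,\qquad i=0,\dots,d.
\]
A \emph{forest} is a functional built from the constant $1$ by products and these operators. It is described by a rooted forest with one vertex $v$ for each operator $\cI_{i(v)}$ used, and its value is
\begin{equation}\label{eq:forest}
\varphi(x)=\mathbb E\prod_vx^{i(v)}(T_v).
\end{equation}
Here $T_v$ exceeds the lag of the parent of $v$, or zero for a root, by an independent exponential delay of rate $\mu$. The \emph{weight} of a linear combination of forests is the sum of the moduli of its coefficients.

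\begin{proposition}[Forest expansion -- Appendix~\ref{app:forest}]\label{prop:forest}
Let $F$ be the output of a stable analytic system. For some $\mu,c,C$ we have $F=\sum_{n\geq0}F_n$, where $\|F_n\|\leq Ce^{-cn}$ and $F_n$ is a combination, of weight at most $C^{n+1}$, of forests with at most $Cn$ vertices. On $\cS$ one can take $\mu=1$, with constants depending only on $d,G,\eta,\gamma$.
\end{proposition}

A forest is not a readout of the given EWS, because its integrals carry the wrong exponential weights. Writing it with the letters of the EWS introduces an unwanted factor $e^{-\beta\cdot r}=\exp(-\sum_j\beta_jr_j)$, which the second step removes. Let $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ be independent clock rates. Using at most $3k$ additional clock letters, a readout can multiply an integrand by any element of
\[
\cU^n_k=\mathrm{span}\Big\{\exp\Big(-\sum_{j=1}^n(\alpha_j\cdot\lambda)r_j\Big):\ \alpha_j\in\mathbb Z_{\geq0}^3,\ \sum_{j}\alpha_j\leq(k,k,k)\Big\}.
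\]
For a function $M$ on $\Delta_n$ write $\|M\|_a=\sup e^{-ar_1}|M(r)|$, and put $|\beta|=\sum_j|\beta_j|$.

\begin{proposition}[Undoing the weights -- Appendix~\ref{app:undo}]\label{prop:undo}
Let $a>0$, and let $\Gamma=\{z:|\operatorname{Im}z|\leq\kappa\re z\}$ be a cone containing $\lambda_1,\lambda_2,\lambda_3$. There is a constant $C$ such that, for all $n\geq1$ and $\beta_1,\dots,\beta_n\in\Gamma\setminus\{0\}$,
\[
1=\sum_{k\geq0}M_k\ \text{ on }\Delta_n,\qquad M_k\in e^{-\beta\cdot r}\,\cU^n_k,\qquad\sum_{k\geq0}e^k\|M_k\|_a\leq e^{C(n+|\beta|)}.
\]
\end{proposition}

The point is that the exponent is linear in $n$, so that $O(n)$ clock letters correct $n$ weights together. We correct the older half of the letters relative to the lag $r_*$ of the next letter, and not relative to the present. Extra clock letters at $r_*$ then bring all of the resulting terms to one common error factor $e^{-Hr_*}$, which a single M\"untz approximation removes.

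The role of the number three can be seen from a rough count. With $\rho$ independent rates, $O(l)$ clock letters supply $l^\rho$ exponents. A block of $b$ letters has $H$ of order $b$ and typical lags of order $b$, so it needs $l^\rho$ of order $b^2$. The cost per letter at scale $b$ is then $b^{2/\rho-1}$, which is summable over dyadic $b$ exactly when $\rho\geq3$.

\section{Conclusions}

For paths dominated by their clock, a fixed stable EWS that resolves the channels and has three independent clock rates gives a geometrically convergent expansion of every stable analytic system, valid for all time. Fading memory and the shuffle identity are therefore compatible with the best possible order of approximation. Depth does not make the generator irrelevant, since commensurate clock rates lose exponentially. Appendix~\ref{app:limits} lists what remains open.

\appendix
\bigskip
\noindent Appendix~\ref{app:limits} records the limitations of the results. Appendices~\ref{app:forest} and~\ref{app:undo} prove the two propositions and are independent of each other. Appendix~\ref{app:upper} combines them into the upper bounds, and Appendix~\ref{app:lower} proves the lower bounds.

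\section{Limitations}\label{app:limits}

We do not know whether any logarithm is needed in Theorem~\ref{thm:main}(ii), and we do not match the exponents in Theorem~\ref{thm:size}. A lift that mixes the clock with the data in every mode has no clock rates, so the upper bounds do not cover it. Theorem~\ref{thm:main}(iii) does not cover generators whose rates tend to zero with the depth. Brownian and other rough inputs lie outside $\cX$. Finally, the results are asymptotic and assume exact arithmetic. We give no bound on the readout coefficients, which may be very large.

\section{The forest expansion}\label{app:forest}

We prove Proposition~\ref{prop:forest}. Let $\mathcal C=C(\cX;\C^q)$. Choose $\eta>0$ such that $f_i$ and $g$ are holomorphic and bounded on the complex $\eta$-neighbourhood $\Omega_\eta$ of $\Omega$. Each $\cI_i$ maps $C(\cX)$ to itself with norm at most one. Indeed, if $x_k\to x$, then $e^{-\mu r}u(\sigma_rx_k)$ converges in $L^1$ by dominated convergence, and it is paired with a weak-$*$ convergent sequence.

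Write the system as $\dot h+\mu h=\mu h+\sum_ix^if_i(h)$ and integrate from $h_0=0$. This gives
\[
h=\cT(h),\qquad\cT(v):=\cI_0v+\mu^{-1}\sum_{i=0}^d\cI_if_i(v),
\]
first on finite histories and then on $\cX$ by continuity. The map $\cT$ is holomorphic on the open set $\mathcal O\subset\mathcal C$ of functions with values in $\Omega_\eta$.

\paragraph{Step 1: $\cT$ contracts near $h$.} Let $\cL=D\cT(h)$. Along a solution put $J=\sum_ix^iDf_i(h)$, and let $J_*$ bound its norm. Fix $\mu>2C_0^2J_*^2/\gamma$. Suppose that $u-\zeta\cL u=v$ with $u,v\in\mathcal C$ and $|\zeta|\leq1$, and put $w=\zeta\cL u=u-v$. Along any finite path, $w$ starts at zero and solves
\[
\dot w=-\mu w+\zeta(\mu+J)u=\big(J-(1-\zeta)\mu\big)w-(1-\zeta)Jw+\zeta(\mu+J)v.
\]
Variation of constants and (S2) give
\[
\|w\|\leq\frac{C_0}{\gamma+\mu\re(1-\zeta)}\Big(|1-\zeta|\,J_*\|w\|+(\mu+J_*)\|v\|\Big).
\]
On the unit disc $\re(1-\zeta)\geq|1-\zeta|^2/2$, so the denominator is at least $\sqrt{2\gamma\mu}\,|1-\zeta|\geq2C_0J_*|1-\zeta|$. The term in $\|w\|$ can be absorbed, and we obtain $\|u\|\leq C\|(I-\zeta\cL)u\|$ uniformly for $|\zeta|\leq1$. By the method of continuity, $I-\zeta\cL$ is invertible on the closed disc, so $\cL$ has spectral radius less than one. Hence there are an equivalent norm $\|\cdot\|_*$ on $\mathcal C$, a number $\vartheta<1$ and a closed ball $\mathcal B=\{\|v-h\|_*\leq s\}\subset\mathcal O$ on which $\|D\cT\|_*\leq\vartheta$.

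\paragraph{Step 2: a homotopy to zero.} The span of the forests is an algebra containing the constants. It separates the points of $\cX$, because
\[
\cI_0^j\cI_i1=\frac{\mu^{j+1}}{j!}\int_0^\infty r^je^{-\mu r}x^i(r)\,dr,\qquad j\geq0,
\]
are the moments of $e^{-\mu r}x^i(r)$. By Stone--Weierstrass there is $\hat h\in\mathcal C$, whose components are combinations of forests, with $\|\hat h-h\|_*\leq s/4$ and $\|\hat h-h\|\leq\eta/4$. For an integer $p\geq1$ consider
\begin{equation}\label{eq:homotopy}
v=\Psi_\zeta(v):=(1-\zeta^p)\,\zeta\hat h+\zeta^p\,\cT(v).
\end{equation}

Choose $\zeta_0\in(0,1)$ with $\|\zeta\hat h-h\|_*\leq s/2$ on $[\zeta_0,1]$. For these $\zeta$ and every $p$, the map $\Psi_\zeta$ is a contraction of $\mathcal B$ into its interior.

For $\zeta\in[0,\zeta_0]$, the function $\zeta\hat h$ takes values within $\eta/4$ of $\Omega$, because $\Omega$ is convex and contains $0$. Choose $s'\leq s/2$ such that the closed $*$-balls of radius $s'$ about these functions take values in $\Omega_{\eta/2}$. On those balls $\cT$ and $D\cT$ are uniformly bounded. Now fix $p$ so large that, for all $\zeta\in[0,\zeta_0]$, the map $\Psi_\zeta$ is a contraction of the corresponding ball into its interior.

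At $\zeta_0$ the small ball lies in $\mathcal B$, so the two fixed points agree. We obtain a continuous path of solutions $v_\zeta$, $\zeta\in[0,1]$, with $v_0=0$ and $v_1=h$, along which $I-D\Psi_\zeta$ is invertible. By the holomorphic implicit function theorem, $Y(\zeta)=g(v_\zeta)$ extends to a bounded holomorphic $C(\cX)$-valued function on a complex neighbourhood $W$ of $[0,1]$. Moreover $Y(1)=F$.

\paragraph{Step 3: Taylor coefficients.} Let $\mathfrak F$ be the Banach algebra of absolutely summable formal combinations of labelled forests, with disjoint union as product and the weight as norm. On $\mathfrak F$, the operator $\cI_i$ attaches a new root and is an isometry. Evaluation is a contractive homomorphism into $C(\cX)$ that commutes with each $\cI_i$.

The Taylor series of $f_i$ and $g$ at $0$ converge on a small ball of $\mathfrak F^q$. By the implicit function theorem at $(\zeta,v)=(0,0)$, equation (\ref{eq:homotopy}) has a holomorphic solution in $\mathfrak F^q$ for small $\zeta$, and by local uniqueness it evaluates to $v_\zeta$. Cauchy's estimate shows that the coefficient $Y_n$ of $\zeta^n$ in $Y$ has weight at most $C^{n+1}$.

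Let $b\geq1$ bound the number of vertices of the forests in $\hat h$. In (\ref{eq:homotopy}), each copy of $\hat h$ and each new root comes with at least one factor $\zeta$. By induction on $n$, the coefficient of $\zeta^n$ in $v_\zeta$, and hence $Y_n$, involves only forests with at most $bn$ vertices.

\paragraph{Step 4: resummation.} For $\tau\in(0,1)$ put
\[
\psi(z)=\frac{\log(1-\tau z)}{\log(1-\tau)},\qquad z_0=1+\frac{1-\tau}2.
\]
For $|z|\leq z_0$ we have $(1-\tau)/2\leq|1-\tau z|\leq2$ and $|\arg(1-\tau z)|\leq\pi/2$. So $\psi$ maps this disc into $W$ when $\tau$ is close to one, with $\psi(0)=0$ and $\psi(1)=1$. Write $Y(\psi(z))=\sum_nF_nz^n$. Then $\|F_n\|\leq Cz_0^{-n}$ and $F=\sum_nF_n$. Also $F_n=\sum_{j\leq n}Y_j\,[z^n]\psi^j$, where $|[z^n]\psi^j|\leq C^j$ by Cauchy's estimate. This gives the bounds on the weight and on the number of vertices.

\paragraph{Uniformity on $\cS$.} Here we replace Steps 1 and 2 by taking $\mu=1$, $\hat h=0$ and $p=1$. For $\zeta\in[0,1]$, equation (\ref{eq:homotopy}) is then the system
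\[
\dot v=\zeta\sum_ix^if_i(v)-(1-\zeta)v.
\]
Its vector field is a convex combination of two fields that preserve the convex set $\Omega$, so it preserves $\Omega$, and it contracts at rate $\gamma$. Its solution $v_\zeta\in\mathcal C$ is therefore Lipschitz in $\zeta$.

If $u-\zeta D\cT(v_\zeta)u=v$, then $w=u-v$ solves $\dot w=(\zeta J-(1-\zeta))w+\zeta(1+J)v$, with $J$ evaluated along $v_\zeta$. This bounds $(I-\zeta D\cT(v_\zeta))^{-1}$ in terms of $d,G,\eta,\gamma$, the inverse existing by the method of continuity. By Cauchy's estimate and polarisation, the $k$-th Taylor coefficient of $f_i$ or $g$ at a point of $\Omega$ has multilinear norm at most $G(e/\eta)^k$, in any dimension. The implicit function theorem therefore gives $W$ and the bound on $Y$ in terms of these parameters alone. The same holds in Step 3 when $\mathfrak F^q$ is normed by summing the norms of the vector coefficients. \qed

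\section{Undoing the weights}\label{app:undo}

\subsection{One variable}

For a finite multiset $\Lambda$ in the open right half-plane, let $V(\Lambda)$ be the span of the functions $r^je^{-\sigma r}$, with $\sigma\in\Lambda$ and $j$ less than the multiplicity of $\sigma$. This space is invariant under translation. We use the M\"untz--Sz\'asz formula \citep{borwein}: for $\re z>0$,
\begin{equation}\label{eq:muntz}
\mathrm{dist}_{L^2(0,\infty)}\big(e^{-zr},V(\Lambda)\big)=\frac1{\sqrt{2\re z}}\prod_{\sigma\in\Lambda}\Big|\frac{\sigma-z}{\bar\sigma+z}\Big|,
\end{equation}
where the product counts multiplicities.

\begin{lemma}\label{lem:one}
Let $\rho\in\{2,3\}$, and let $\Lambda_0\subset\Lambda_1\subset\cdots$ be finite multisets in the cone $\Gamma$. Suppose that $\Lambda_l$ has at least $(l+1)^\rho/2$ elements, each of modulus at most $C_1l$. For $H\in\Gamma\setminus\{0\}$ and $a\in(0,1]$ there are $w_l\in V(H+\Lambda_l)$ with $1=\sum_{l\geq0}w_l$ and
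\begin{align}
\sum_le^{2l}\|w_l\|_a&\leq\exp\big(a|H|+C/a^2\big)&&\text{if }\rho=3,\label{eq:one3}\\
\sum_le^{\delta l}\|w_l\|_a&\leq\frac C\delta\exp\big(C\delta^2(1+|H|)/a\big)&&\text{if }\rho=2\text{ and }0<\delta\leq ca.\label{eq:one2}
\end{align}
The constants depend only on $\Gamma$ and $C_1$.
\end{lemma}

\begin{proof}
Put $\Pi_l=\prod_{\sigma\in H+\Lambda_l}|\sigma|/|\bar\sigma+a|$. Apply (\ref{eq:muntz}) with $z=a/2$ and exponents $H+\Lambda_l+a/2$. This gives $p_l\in V(H+\Lambda_l)$ with $\|e^{-ar/2}(1-p_l)\|_{L^2}=a^{-1/2}\Pi_l$. The function $v_l(r)=a\int_0^\infty e^{-as}p_l(r+s)\,ds$ lies in the same space, and Cauchy--Schwarz gives
\[
|1-v_l(r)|\leq ae^{ar}\int_r^\infty e^{-as}|1-p_l(s)|\,ds\leq e^{ar/2}\,\Pi_l.
\]
For $\sigma\in\Gamma$ we have $|\bar\sigma+a|^2\geq|\sigma|^2+ca|\sigma|$, so each factor of $\Pi_l$ is at most $\exp(-ca/(1+|\sigma|))$. Thus $\Pi_l\leq\exp(-ca(l+1)^\rho/(1+|H|+l))$, which tends to zero. With $w_0=v_0$ and $w_l=v_l-v_{l-1}$ we get $1=\sum_lw_l$ and
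\begin{equation}\label{eq:wl}
\|w_l\|_a\leq2\exp\Big(-\frac{c\,a\,l^\rho}{1+|H|+l}\Big).
\end{equation}

If $\rho=3$, the right side is at most $2e^{-3l}$ for $l\geq l_0=C\big(\sqrt{(1+|H|)/a}+1/a\big)$. The sum in (\ref{eq:one3}) is then at most $Ce^{2l_0}$, and $2l_0\leq a|H|+C/a^2$ by the inequality of arithmetic and geometric means.

If $\rho=2$ and $\delta\leq ca$ with $c$ small, the right side of (\ref{eq:wl}) is at most $2e^{-2\delta l}$ for $l\geq l_0=C\delta(1+|H|)/a$. The sum in (\ref{eq:one2}) is then at most $(C/\delta)e^{\delta l_0}$.
\end{proof}

\subsection{Three independent rates}

\begin{proof}[Proof of Proposition~\ref{prop:undo}]
By rational independence, the $(l+1)^3$ numbers $\alpha\cdot\lambda$ with $\alpha\in\{0,\dots,l\}^3$ are distinct. So (\ref{eq:one3}) applies, with $w_l\in e^{-Hr}\cU^1_l$. Let $C_2$ be its constant, and put $\lambda_*=\lambda_1+\lambda_2+\lambda_3$. For $t\geq0$ define
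\[
\epsilon_t=\frac\epsilon{(t+1)^2},\qquad a_t=\sum_{s\leq t}\epsilon_s,\qquad\delta_t=2-|\lambda_*|a_t,\qquad b_t=2b_{t-1}+\frac{C_2}{\epsilon_t^2},\qquad b_{-1}=0.
\]
Take $\epsilon>0$ so small that $a_t\leq\min(a,1)$ and $\delta_t\geq1$ for all $t$. Since $\sum_t2^{-t}(t+1)^4<\infty$, we have $b_t\leq C2^t$. It therefore suffices to show by induction on $t$ that, for $n\leq2^t$, there is an expansion $1=\sum_kM_k$ with $M_k\in e^{-\beta\cdot r}\cU^n_k$ and
\begin{equation}\label{eq:ind}
\sum_ke^{\delta_tk}\|M_k\|_{a_t}\leq\exp\big(b_t+a_t|\beta|\big).
\end{equation}

For $t=0$ this follows from (\ref{eq:one3}). If $n\leq2^{t-1}$, it follows from the case $t-1$. Otherwise put $p=2^{t-1}$ and $r_*=r_{p+1}$, and split $\beta=(\beta',\beta'')$ after $p$ entries. Let $1=\sum_kM'_k$ and $1=\sum_kM''_k$ be the expansions at stage $t-1$ for $\beta'$ and $\beta''$. For each $k$ put
\[
H_k=\beta_1+\dots+\beta_p+k\lambda_*\in\Gamma\setminus\{0\},
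\]
and let $1=\sum_lw_{k,l}$ be given by Lemma~\ref{lem:one} for $H_k$, with $\epsilon_t$ in place of $a$. On $\Delta_n$,
\begin{equation}\label{eq:merge}
1=\sum_{k,l,k'}M'_k(r_1-r_*,\dots,r_p-r_*)\;w_{k,l}(r_*)\;M''_{k'}(r_{p+1},\dots,r_n).
\end{equation}

The first factor is a combination of functions $\exp\big(-\sum_{j\leq p}(\beta_j+\alpha_j\cdot\lambda)(r_j-r_*)\big)$ with $\sum_j\alpha_j\leq(k,k,k)$. Multiplying one of these by $e^{-H_kr_*}$ gives
\[
\exp\Big(-\sum_{j\leq p}\beta_jr_j\Big)\exp\Big(-\sum_{j\leq p}(\alpha_j\cdot\lambda)r_j-(\alpha_*\cdot\lambda)r_*\Big),\qquad\alpha_*=(k,k,k)-\sum_{j\leq p}\alpha_j\geq0,
\]
and the second exponential lies in $\cU^n_k$. Since $w_{k,l}\in e^{-H_kr}\cU^1_l$, the term $(k,l,k')$ of (\ref{eq:merge}) lies in $e^{-\beta\cdot r}\cU^n_{k+l+k'}$.

Next, $a_{t-1}(r_1-r_*)+\epsilon_tr_*+a_{t-1}r_*\leq a_tr_1$. So the $\|\cdot\|_{a_t}$ norm of this term is at most $\|M'_k\|_{a_{t-1}}\|w_{k,l}\|_{\epsilon_t}\|M''_{k'}\|_{a_{t-1}}$. Group the terms by $k+l+k'$. Summing first over $l$ with (\ref{eq:one3}), and using $|H_k|\leq|\beta'|+k|\lambda_*|$, bounds the left side of (\ref{eq:ind}) by
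\[
e^{\epsilon_t|\beta'|+C_2/\epsilon_t^2}\ \sum_ke^{(\delta_t+\epsilon_t|\lambda_*|)k}\|M'_k\|_{a_{t-1}}\ \sum_{k'}e^{\delta_tk'}\|M''_{k'}\|_{a_{t-1}}.
\]
As $\delta_t+\epsilon_t|\lambda_*|=\delta_{t-1}$, the induction hypothesis gives (\ref{eq:ind}). It also shows that (\ref{eq:merge}) converges absolutely, which justifies the grouping.
\end{proof}

\subsection{Two independent rates, or a repeated rate}

We treat both cases through spaces $\cU^n_{k,j}$ with two indices. For independent rates $\lambda_1,\lambda_2$, define $\cU^n_{k,j}$ as we did $\cU^n_k$, with $\alpha_i\in\mathbb Z_{\geq0}^2$ and no dependence on $j$, and put $\lambda_*=\lambda_1+\lambda_2$. For a repeated rate $\lambda_1$, put $\lambda_*=\lambda_1$ and
\[
\cU^n_{k,j}=\mathrm{span}\Big\{\prod_{i=1}^nr_i^{\omega_i}e^{-\alpha_i\lambda_1r_i}:\ 0\leq\omega_i\leq\alpha_i\text{ integers},\ \sum_i\alpha_i\leq k,\ \sum_i\omega_i\leq j\Big\}.
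\]
In both cases the indices add under products, and the spaces $\cU^1_{l,l}$ satisfy the hypothesis of Lemma~\ref{lem:one} with $\rho=2$. Moreover,
\begin{equation}\label{eq:shift}
M\in\cU^p_{k,j}\quad\Longrightarrow\quad e^{-(k+j)\lambda_*r_{p+1}}M(r_1-r_{p+1},\dots,r_p-r_{p+1})\in\cU^{p+1}_{k+j,\,j}.
\end{equation}
For a repeated rate this holds because expanding the powers produces $r_{p+1}$ to a degree at most $j$, while at least $j$ factors $e^{-\lambda_1r_{p+1}}$ remain.

\begin{lemma}\label{lem:ranktwo}
In either case, let $a>0$, let $\Gamma$ contain the rates, and let $\beta_1,\dots,\beta_n\in\Gamma\setminus\{0\}$. Put $D=\max(2,\lceil\log_2n\rceil)$. Then $1=\sum_{k,j}M_{k,j}$ on $\Delta_n$, with $M_{k,j}\in e^{-\beta\cdot r}\cU^n_{k,j}$ and
\[
\sum_{k,j}e^{ck/D^4}\|M_{k,j}\|_a\leq\exp\big(Cn\log D+C|\beta|\big),
\]
where $c,C$ do not depend on $n$ or $\beta$.
\end{lemma}

\begin{proof}
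For a small $\epsilon>0$ and $0\leq t\leq D$ put
\[
a'=\frac{\min(a,1)}{D+1},\qquad\delta_t=\frac{\epsilon(2D-t)}{D^5},\qquad\delta'_t=\frac{3\epsilon(D-t)}{D^4},\qquad\delta=\frac{5\epsilon}{D^3}\geq\delta_t+\delta'_t.
\]
For small $\epsilon$, (\ref{eq:one2}) applies with $a'$ and $\delta$. It gives $\sum_le^{\delta l}\|w_l\|_{a'}\leq e^{b+\tau|H|}$, where $b\leq C(\epsilon)\log D$ and $\tau\leq C\epsilon^2D^{-5}$. Fix $\epsilon$, independently of $D$, so small that $|\lambda_*|\tau\leq\epsilon D^{-5}$. We claim that for every $n'\leq2^t$ and $\beta\in(\Gamma\setminus\{0\})^{n'}$ there is an expansion with
\[
\sum_{k,j}e^{\delta_tk+\delta'_tj}\|M_{k,j}\|_{(t+1)a'}\leq\exp\big((2^{t+1}-1)b+(t+1)\tau|\beta|\big).
\]

The case $t=0$ is the one-variable bound. For the induction step use (\ref{eq:merge}), with $H_{k,j}=\beta_1+\dots+\beta_p+(k+j)\lambda_*$. By (\ref{eq:shift}), the product of $M'_{k,j}$, the $l$-th one-variable term and $M''_{k',j'}$ has indices $(k+j+l+k',\ j+l+j')$. Its norm is bounded by the product of the three norms, as before. After summing over $l$, the factor multiplying $\|M'_{k,j}\|$ is at most
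\[
\exp\Big(b+\tau|\beta'|+(\delta_t+|\lambda_*|\tau)k+(\delta_t+\delta'_t+|\lambda_*|\tau)j\Big).
\]
By our choices, $\delta_t+|\lambda_*|\tau\leq\delta_{t-1}$ and $\delta_t+\delta'_t+|\lambda_*|\tau\leq\delta'_{t-1}$, so the induction closes. Take $t=D$, for which $\delta_D=\epsilon D^{-4}$ and $2^D\leq4n$.
\end{proof}

\section{Upper bounds}\label{app:upper}

\begin{lemma}\label{lem:readout}
Let $e^{-\nu_jr}\xi_j^\top$ be letters and $M\in\cU^n_k$. Then
\[
x\mapsto\int_{\Delta_n}M(r)\prod_{j=1}^ne^{-\nu_jr_j}\,\xi_j^\top x(r_j)\,dr
\]
belongs to $\cR_{n+3k}$. The same holds for $M\in\cU^n_{k,j}$.
\end{lemma}

\begin{proof}
Where the integrand is non-zero, $x^0=1$ on $(0,r_j)$. There, for a clock rate $\lambda$,
\[
e^{-\lambda r_j}=1-\lambda\int_0^{r_j}e^{-\lambda s}x^0(s)\,ds,\qquad r_je^{-\lambda r_j}=\int_0^{r_j}(1-\lambda s)e^{-\lambda s}x^0(s)\,ds.
\]
The first integrand is a letter applied to $x$, and so is the second when $\lambda$ is repeated. Each spanning function of $\cU^n_k$ or $\cU^n_{k,j}$ is a product of at most $3k$ such factors. On expanding, we obtain integrals of products of at most $n+3k$ letters over regions defined by order relations between the variables. Up to a null set, such a region is a disjoint union of simplices, and the integral over each simplex is a readout.
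\end{proof}

\begin{lemma}\label{lem:approx}
Fix $\mu>0$, and let $\varphi$ be a forest with at most $n$ vertices, $n\geq1$. Under the hypothesis of Theorem~\ref{thm:main}(i),
\[
E_{Cn+3k}(\varphi)\leq C^ne^{-k}\qquad\text{for all }k\geq0.
\]
Under that of (ii), $E_{Cn+3k}(\varphi)\leq\exp(Cn\log D-ck/D^4)$, with $D$ as in Lemma~\ref{lem:ranktwo}. The constants depend only on $A$, $B$ and $\mu$.
\end{lemma}

\begin{proof}
The bounds are monotone in $n$, so we may assume that there are exactly $n$ vertices. Let $v$ have $c_v$ children. On the set where each lag exceeds that of its parent, the lags in (\ref{eq:forest}) have density
\[
\pi(r)=\mu^n\prod_ve^{-\mu(1-c_v)r_v}.
\]

Choose letters $e^{-\nu_lr}\xi_l^\top$, $l=0,\dots,d$, such that the $\xi_l$ form a basis, and expand each $x^i$ in the functions $\xi_l^\top x$. This writes $\varphi$ as a combination, with coefficients of total modulus at most $C^n$, of integrals
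\[
\int\pi(r)\prod_v\xi_{l(v)}^\top x(r_v)\,dr.
\]
Fix an integer $k_0$ with $\re(\nu_l+k_0\lambda_1)\geq\mu+1$ for all $l$, and set
\[
\beta_v=\nu_{l(v)}+k_0\lambda_1-\mu(1-c_v).
\]
These numbers have real part at least one and bounded imaginary part, so they lie in a fixed cone. Since $\sum_vc_v\leq n$, we have $|\beta|\leq Cn$.

Split the domain according to the total order of the lags. On each resulting simplex insert the expansion $1=\sum_{k'}M_{k'}$ of Proposition~\ref{prop:undo}, with $a=\mu/2$. By the choice of $\beta$,
\[
\pi(r)M_{k'}(r)\in\prod_ve^{-\nu_{l(v)}r_v}\cdot\cU^n_{k'+k_0n}.
\]
By Lemma~\ref{lem:readout}, the terms with $k'\leq k$ therefore sum to an element of $\cR_{n+3k_0n+3k}$. On every simplex the remaining $M_{k'}$ sum to at most $C^ne^{-k}\exp(\frac\mu2\max_vr_v)$ in modulus. Their total contribution is at most
\[
C^ne^{-k}\,\mathbb E\exp\Big(\frac\mu2\max_vT_v\Big)\leq(2C)^ne^{-k},
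\]
because $\max_vT_v$ is at most the sum of the $n$ independent delays. The second bound follows in the same way from Lemma~\ref{lem:ranktwo}, keeping the terms whose first index is at most $k$. Only finitely many are kept, since the construction gives terms whose second index is at most the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i),(ii) and Theorem~\ref{thm:size}(i)]
By Proposition~\ref{prop:forest}, $F$ is within $Ce^{-cn}$ of a combination, of weight at most $C^{n+1}$, of forests with at most $Cn$ vertices. Approximating each forest by Lemma~\ref{lem:approx} gives, in case (i),
\[
E_{Cn+3k}(F)\leq Ce^{-cn}+C^{n+1}e^{-k}.
\]
Take $k=C'n$ with $C'$ large, and then $n$ a small multiple of $N$. This proves Theorem~\ref{thm:main}(i).

In case (ii), the second term is at most $\exp(Cn\log n-ck/\log^4n)$ for $n\geq2$. Take $k=\lceil C'n\log^5n\rceil$, and then $n$ a small multiple of $N/\log^5N$.

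On $\cS$ all of these constants are uniform, and $K\leq m^{N+1}$. This gives Theorem~\ref{thm:size}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
The functions $\phi$ for which $\phi\,e_0^\top$ is a letter form a finite-dimensional space that is invariant under translation and conjugation. It therefore has a basis of functions $r^je^{-\lambda r}$. By the block structure, it contains every coordinate of $e^{-rA}Be_0$.

Suppose that the hypothesis of (ii) fails. Then only $j=0$ occurs. The rates are real, since a non-real rate with positive real part is independent of its conjugate. They are also commensurate, which is the hypothesis of (iii).

For the last claim, almost every $A_0$ has rationally independent eigenvalues, and for almost every lift each of them is a clock rate. Almost every pair also has $A$ diagonalisable and $B$ injective.
\end{proof}

\section{Lower bounds}\label{app:lower}

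\subsection{Commensurate rates}

\begin{lemma}\label{lem:decay}
Suppose that $\re\sigma\geq2a>0$ for all $\sigma\in\Lambda$. Then for every $f\in V(\Lambda)$ and $R\geq0$,
\[
\int_R^\infty|f|\leq\Big(\frac1a\sum_{\sigma\in\Lambda}\re\sigma\Big)^{1/2}\exp\Big(4a\sum_{\sigma\in\Lambda}\frac1{\re\sigma}-aR\Big)\int_0^\infty|f|.
\]
\end{lemma}

\begin{proof}
The Laplace transform of $f$ is $\hat f(z)=p(z)/\prod_\sigma(z+\sigma)$, where $\deg p$ is less than the size of $\Lambda$. The function $u(z)=p(z)/\prod_\sigma(z-\bar\sigma)$ lies in the Hardy space of the left half-plane, and $|u|=|\hat f|$ on the imaginary axis. On the line $\re z=-a$,
\[
|\hat f|\leq|u|\prod_\sigma\frac{\re\sigma+a}{\re\sigma-a}\leq|u|\exp\Big(4a\sum_\sigma\frac1{\re\sigma}\Big).
\]
The $L^2$ norm of $u$ on this line is at most its norm on the axis. By Plancherel's theorem,
\[
\|e^{ar}f\|_{L^2}\leq\exp\Big(4a\sum_\sigma\frac1{\re\sigma}\Big)\|f\|_{L^2}.
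\]

Enumerate $\Lambda$ as $\sigma_1,\sigma_2,\dots$. The functions with Laplace transforms
\[
\frac{\sqrt{2\re\sigma_j}}{z+\sigma_j}\prod_{i<j}\frac{z-\bar\sigma_i}{z+\sigma_i}
\]
form an orthonormal basis of $V(\Lambda)$, and their values at $r=0$ are $\sqrt{2\re\sigma_j}$. Hence $|f(0)|^2\leq2\sum_\sigma\re\sigma\,\|f\|_{L^2}^2$, and by translation the same bound holds for $\sup|f|^2$. Combined with $\|f\|_{L^2}^2\leq\sup|f|\,\|f\|_{L^1}$, this gives $\|f\|_{L^2}\leq(2\sum_\sigma\re\sigma)^{1/2}\|f\|_{L^1}$. Finally, $\int_R^\infty|f|\leq(2a)^{-1/2}e^{-aR}\|e^{ar}f\|_{L^2}$ by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The output of (\ref{eq:two}) is $F(x)=\int_{\Delta_2}e^{-2r_1}x^1(r_1)x^1(r_2)\,dr$. Let $P\in\cR_N$ and $\varepsilon=\|F-P\|$. Take $x^0\equiv1$, $x^i=0$ for $i\geq2$, and
\[
x^1=s\,\mathbf 1_{(R,R+1)}+s'z,\qquad s,s'\in[-1,1],
\]
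where $z$ is supported in $(0,R)$ and $|z|\leq1$. Then $F-P$ is a polynomial of degree at most $N$ in each of $s$ and $s'$. By Bernstein's inequality at the centre of $[-1,1]$, applied twice, its coefficient of $ss'$ has modulus at most $N^2\varepsilon$.

For $F$ this coefficient is $c_R\int_0^Rz$, where $c_R=\int_R^{R+1}e^{-2r}\,dr$. For $P$ it comes from terms with two data letters, at lags $r_1\in(R,R+1)$ and $r_2<R$, all other letters reading the clock. By hypothesis, integrating out the clock letters leaves a polynomial in $e^{-\lambda r_1}$ and $e^{-\lambda r_2}$ of degree at most $j_0N$. The coefficient for $P$ is therefore $\int_0^Rfz$ with $f\in V(\Lambda)$. Here $\Lambda$ contains $m$ copies of $\nu+k\lambda$ for each eigenvalue $\nu$ of $A$ and each $0\leq k\leq j_0N$. As $z$ is arbitrary,
\begin{equation}\label{eq:close}
\int_0^R|\re f-c_R|\leq N^2\varepsilon.
\end{equation}
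The multiset $\Lambda$ is closed under conjugation, so we may replace $f$ by $\re f$.

For this $\Lambda$ we have $\sum1/\re\sigma\leq C\log N$ and $\sum\re\sigma\leq CN^2$. Take $R=C'\log N$ with $C'$ large. Lemma~\ref{lem:decay} gives $\int_{R/2}^\infty|f|\leq\frac14\int_0^\infty|f|$, and hence $\int_{R/2}^R|f|\leq\frac13\int_0^{R/2}|f|$. With (\ref{eq:close}),
\[
\tfrac12c_RR-N^2\varepsilon\leq\tfrac13\big(\tfrac12c_RR+N^2\varepsilon\big).
\]
Thus $\varepsilon\geq c_RR/(4N^2)\geq cN^{-C}$.
\end{proof}

\subsection{Optimality of the geometric rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
The system contracts on $\Omega=[0,1]$. On the infinite history with $x^1\equiv s$ and the other data channels zero, every $P\in\cR_N$ is a polynomial in $s$ of degree at most $N$. The output is
\[
\frac1{2-s}=\frac1{\sqrt3}\Big(1+2\sum_{k\geq1}(2-\sqrt3)^kT_k(s)\Big),
\]
where $T_k$ denotes the Chebyshev polynomial of degree $k$. The coefficient of $T_{N+1}$ in $F-P$ has modulus at most $2\|F-P\|$, which gives the bound.
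\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(ii),(iii)]
For $\nu\in\{2,3\}^n$ consider the chain $\dot h_j=-\nu_jh_j+x^1h_{j-1}$, $j=1,\dots,n$, where $h_0$ denotes the constant $1$. It contracts at rate one on $[-1,1]^n$ in the maximum norm. Its output $h_n$ belongs to $\cS$ and equals
\[
F_\nu(x)=\int_{\Delta_n}\prod_{j=1}^ne^{-\nu_j(r_j-r_{j+1})}x^1(r_j)\,dr,\qquad r_{n+1}=0.
\]
System (\ref{eq:two}) is one of these chains, so (iii) follows from Theorem~\ref{thm:main}(iii) and $K\geq2^N$.

For (ii), take $n=\lfloor\log_2K\rfloor+1$. For $\tau\in\{1,2\}^n$ put $t_j=\tau_j+\dots+\tau_n$. For signs $\epsilon\in\{\pm1\}^n$, let $x_{\tau,\epsilon}$ be the infinite history with $x^1=\sum_j\epsilon_j\mathbf 1_{(t_j,t_j+1)}$ and the other data channels zero. Define a linear functional of norm at most one by
\[
\mathcal D_\tau u=2^{-n}\sum_\epsilon\epsilon_1\cdots\epsilon_n\,u(x_{\tau,\epsilon}).
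\]
In $F_\nu$ it selects the term with one variable in each pulse, so
\[
\mathcal D_\tau F_\nu=c_\nu\prod_je^{-\nu_j\tau_j},\qquad c_\nu=\int_{(0,1)^n}e^{-\sum_j\nu_j(s_j-s_{j+1})}\,ds\geq e^{-3n},
\]
where $s_{n+1}=0$. The $2^n\times2^n$ matrix $(\mathcal D_\tau F_\nu)$ is thus $Q^{\otimes n}\,\mathrm{diag}(c_\nu)$, where
\[
Q=\begin{pmatrix}e^{-2}&e^{-3}\\e^{-4}&e^{-6}\end{pmatrix}
\]
is invertible. Its smallest singular value is therefore at least $C^{-n}$.

Suppose that $\|F_\nu-\ell_\nu^\top\Phi\|\leq\varepsilon$ for all $\nu$. The matrix $(\mathcal D_\tau\,\ell_\nu^\top\Phi)$ has rank at most $K<2^n$, and it differs from $(\mathcal D_\tau F_\nu)$ by at most $2^n\varepsilon$ in operator norm. Hence $2^n\varepsilon\geq C^{-n}$, which gives $\varepsilon\geq cK^{-C}$.
\end{proof}

\end{document}
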